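# How Much Can a Shared Transition Network Speed Up Variational Sequential Monte Carlo?

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed Variational Objectives (SVO) reuse the generative transition network inside the proposal, and this was observed to speed up training. We determine the limit of this idea. Our measure is *stiffness*: the curvature of the objective in the transition parameters, with the encoder frozen, relative to the curvature of the log likelihood. We consider smooth Gaussian state space models in the small-noise limit, with fixed horizon and particle count, and proposals that evaluate the network only along a particle's own past. The best worst-case stiffness over perturbations of the dynamics equals the largest factor by which smoothing reduces a filtering variance. The lower bound allows arbitrary encoders and resampling, and a modified product proposal approaches it.

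For fully observed isotropic models with a small ratio $\kappa$ of process noise to observation noise, sharing lowers worst-case stiffness from order $\kappa^{-2}$ to at most 2 if the dynamics do not expand. On long, exponentially unstable trials it gains at most a constant factor. We also give two results at fixed noise: an exact formula for importance weighted bounds in finite models with step-specific parameters, and a one-particle bound in every parameter direction for accurately observed expanding circle maps.

## 1 Introduction

Neural recordings are often explained by latent dynamics that are nonlinear and nearly deterministic. Such dynamics are hard to learn by Variational Inference (VI). When process noise is small, a small change in the transition function makes the currently inferred paths very improbable. The model and the encoder must then move together in short steps.

Moretti et al. (2019) build the proposal of a Sequential Monte Carlo (SMC) objective from two factors. One is an encoder that reads the whole trial, which they call *smoothing*. The other is the model's own transition density, which they call *sharing*. Sharing lets the particles follow a change in the dynamics at once. On the Fitzhugh-Nagumo system it gave faster convergence than a separate proposal network (their Section 4.2). We ask how far this acceleration can be pushed by any way of sharing.

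The answer ties the two factors together. A proposal that runs forward in time can react to a change in the network only after reaching the states where the change occurs. The posterior reacts earlier, to the extent that future observations determine the present state. Sharing therefore falls short by exactly the factor that smoothing gains.

We make four contributions.

1. In the small-noise limit, we prove a lower bound on stiffness, and on the number of rounds of alternating training, for all proposals that use the network causally (Proposition 1). We match the stiffness bound by adding a Kalman filter state to the SVO proposal (Proposition 2).
2. We find the exact optimum for importance weighted bounds in finite hidden Markov models with step-specific parameters, at any noise level (Proposition 3).
3. We evaluate the small-noise bound for non-expanding and for chaotic dynamics. We also show that the SVO proposal can be worse than the optimum by an unbounded factor in dimensionality expansion (Propositions 4 and 5).
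4. For accurately observed expanding circle maps, long trials and one particle, we show that the product proposal gains at most a constant factor in *every* parameter direction (Proposition 6).

Section 2 reviews earlier work. Section 3 defines the problem and states the general bounds, Section 4 applies them, and Section 5 concludes. Proofs are in the Appendix.

## 2 Related Work

SMC objectives were introduced by Maddison et al. (2017), Le et al. (2018) and Naesseth et al. (2018), following the Importance Weighted Auto-Encoder (IWAE) of Burda et al. (2016). Their known limitations concern tightness, which twisted targets can restore (Lawson et al., 2022). Our obstruction is different and persists with twisted targets. Forward reuse of the transition also appears in Karl et al. (2017). Methods that rerun a backward pass through the current dynamics (Johnson et al., 2016) are not causal, and our lower bounds do not apply to them.

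Stiffness generalizes the ratio of complete to observed information that governs the EM algorithm (Dempster et al., 1977). Reducing it by reparameterization is classical (Papaspiliopoulos et al., 2003). Tan (2017) optimizes it over recenterings and rescalings of an autoregression with noise, and Adam et al. (2021) improve it for Gaussian processes. For chaotic systems, Mikhaeil et al. (2022) prove that gradients explode, Hess et al. (2023) control them by teacher forcing, and Herz et al. (2026) study the optimization geometry of teacher forcing. We know of no earlier lower bound that covers all ways of sharing.

We borrow tools from control. After linearization, stiffness becomes the competitive ratio of a causal controller. Goel & Hassibi (2021) characterize achievable ratios for time-varying systems. Sabag et al. (2022) give an eigenvalue formula for time-invariant ones, and a formula of the same shape appears in Glover & McFarlane (1989). Our hard perturbation adapts the wait-then-jump adversary of Goel et al. (2019), and Proposition 3 uses the distance formula of Arveson (1975). The quadratic inequality in Appendix B belongs to this circle of ideas, and we do not count it as a contribution. Our contributions are the statements about variational objectives, where particles interact and need not follow a single controlled path.

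## 3 Methods

### 3.1 Preliminaries

#### 3.1.1 State Space Models

Write $|v|_M^2=v^\top Mv$. Fix a horizon $T\ge2$ and matrices $\Sigma,\Gamma\succ0$. For a noise level $\varepsilon>0$, let

$$z_t\mid z_{t-1}\sim f_\theta=\mathcal N(\psi_\theta(z_{t-1}),\varepsilon\Sigma),\qquad x_t\mid z_t\sim g=\mathcal N(\upsilon(z_t),\varepsilon\Gamma),\tag{1}$$

with $z_t\in\mathbb R^{d_z}$ and $x_t\in\mathbb R^{d_x}$. The symbol $\psi_\theta(z_0)$ stands for a fixed initial mean $\bar z_1$.

The true dynamics are $\psi_0$. A *family* is a map $(\theta,z)\mapsto\psi_\theta(z)$ extending $\psi_0$, with $\theta$ in a compact neighborhood of $0$ in $\mathbb R^p$. Families and $\upsilon$ are assumed smooth, and globally Lipschitz in $z$. We assume that the orbit $\bar z_t=\psi_0(\bar z_{t-1})$ has distinct points. The data may depend on $\varepsilon$ and satisfy $x_t\to\upsilon(\bar z_t)$ as $\varepsilon\to0$, as a simulated trial does.

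With the data at their limit, define

$$J(\theta,z)=\sum_{t=1}^T\Big(|z_t-\psi_\theta(z_{t-1})|^2_{\Sigma^{-1}}+|x_t-\upsilon(z_t)|^2_{\Gamma^{-1}}\Big),\qquad \ell(\theta)=\min_zJ(\theta,z).$$

Then $-2\varepsilon\log p_\theta(x)\to\ell(\theta)$ by Lemma 1 in the Appendix. A family is *identifiable* if $\ell$ has a positive definite Hessian at $0$.

#### 3.1.2 Sequential Monte Carlo Objectives

Fix $K\ge1$. At each step, SMC selects $K$ ancestors and extends them independently using a positive proposal density $q_t(z_t\mid z_{1:t-1},x)$. The estimate $\hat Z$ is a product over $t$ of weighted averages of the incremental weights $w_t^k=f_\theta g/q_t$. The objective is $\mathcal L_K(\theta,q)=\mathbb E\log\hat Z$.

We allow multinomial, systematic or adaptive resampling, or none. We use the standard identity (Del Moral, 2004)

$$\mathbb E\Big[\hat Z\sum_k\bar w_T^k\,h(z^k_{1:T})\Big]=\int h(z)\,p_\theta(x,z)\,dz\qquad(h\ge0),\tag{2}$$

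where $\bar w_T^k$ are the normalized final weights. Our lower bound needs only (2) and the fact that selection evaluates $\psi_\theta$ only at particles already drawn. It therefore covers twisted targets with that property.

#### 3.1.3 Causal Sharing and Stiffness

A proposal is *causal* if $q_t$ depends on $\theta$ only through the values and $z$-derivatives of $\psi_\theta$ at $z_1,\dots,z_{t-1}$. It may depend arbitrarily on $\varepsilon$, on the past path and on the whole trial. It is *unshared* if it does not depend on $\theta$. The SVO proposal is the causal, normalized product

$$q_t(z_t\mid z_{t-1},x)\propto f_\theta(z_t\mid z_{t-1})\,\mathcal N(z_t;\gamma_t,\varepsilon\Lambda_t),\tag{3}$$

where the encoder supplies $\gamma_t$ and $\Lambda_t\succ0$.

A proposal is *fitted at* $\theta$ if $\log p_\theta(x)-\mathcal L_K(\theta,q)=o(1/\varepsilon)$. For $q$ fitted at $0$ and an identifiable family, the *stiffness* is

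$$\tau(q)=\limsup_{\theta\to0}\frac{\ell_q(\theta)}{\ell(\theta)},\qquad \ell_q(\theta)=\liminf_{\varepsilon\to0}\big(-2\varepsilon\,\mathcal L_K(\theta,q)\big).$$

We write $\tau^*(q)$ for its supremum over identifiable families. Stiffness says how much faster the objective falls than the likelihood when the dynamics move and the encoder does not. In regular cases, alternating optimization converges at rate $1-1/\tau$ (see Appendix B).

#### 3.1.4 The Smoothing Gain

Let $A_t=D\psi_0(\bar z_{t-1})$ and $H_t=D\upsilon(\bar z_t)$. Linearizing (1) at $\varepsilon=1$ gives a model with transitions $\mathcal N(A_tu_{t-1},\Sigma)$, observations $\mathcal N(H_tu_t,\Gamma)$ and $u_0=0$. Let $F_t\succ0$ be its filtering precision at time $t$. Let $F_t+B_t$ be its smoothing precision, so that $B_t\succeq0$ and $B_T=0$. The *smoothing gain* is

$$G=\max_t\ \max_{v\ne0}\frac{\operatorname{Var}(v^\top u_t\mid x_{1:t})}{\operatorname{Var}(v^\top u_t\mid x_{1:T})}=1+\max_t\lambda_{\max}(F_t^{-1}B_t).\tag{4}$$

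### 3.2 A Lower Bound for All Causal Proposals

**Proposition 1.** *Suppose $G>1$. There is an identifiable one-parameter family with the following properties, for every fixed $K$ and every resampling scheme above.*

*(a) Every causal proposal fitted at $0$ has $\tau(q)\ge G$.*

*(b) For every $\eta>0$ there is $\delta>0$ such that the following holds. Fix $n$ and $\theta_0\in[-\delta,\delta]$. Let $\theta_1,\dots,\theta_n\in[-\delta,\delta]$, which may depend on $\varepsilon$. Suppose each $q_i$ is causal and fitted at $\theta_i$, and $\mathcal L_K(\theta_{i+1},q_i)\ge\mathcal L_K(\theta_i,q_i)$. Then*

$$\liminf_{\varepsilon\to0}|\theta_n|\ \ge\ (1-2/G-\eta)_+^{\,n}\,|\theta_0|.$$

For large $G$, reducing the error by a factor $e$ thus takes about $G/2$ rounds or more. This holds even if the proposal is redesigned in every round and the parameter update is any step that does not decrease the objective.

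The hard family changes $\psi_0$ near a single point of the orbit, so any larger family containing it inherits the bound in (a). The proof must rule out proposals that hedge by placing some particles where a changed network would want them. We show that a fitted proposal cannot hedge, however the particles are selected.

### 3.3 A Proposal That Attains the Bound

Fix $G'>G$ and put $\rho=G'/(G'-1)$ and $O_t=H_t^\top\Gamma^{-1}H_t$. Define

$$\Omega_t=\rho\Big(B_t+B_t\big((G'-1)F_t-B_t\big)^{-1}B_t\Big),\qquad P_t=O_t+\Omega_t.$$

Each particle carries a filter state, with $m_1=0$ and

$$m_t=(I-F_t^{-1}O_t)\big(\psi_\theta(z_{t-1})+A_t(m_{t-1}-z_{t-1})\big).$$

The proposal is

$$q_t\propto f_\theta(z_t\mid z_{t-1})\exp\Big\{-\frac{|z_t|^2_{P_t}}{2\varepsilon}+\frac{z_t^\top(\gamma_t+\Omega_tm_t)}{\varepsilon}\Big\}.\tag{5}$$

The matrices are computed along the true orbit and held fixed. The vectors $\gamma_t$ are the encoder's free parameters. Like (3), this proposal calls the network once per particle per step. The difference is that its Gaussian factor moves with $m_t$.

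**Proposition 2.** *For a suitable $\gamma$, the causal proposal (5) is fitted at $0$ and has $\tau^*(q)\le G'$ for every fixed $K$. For every identifiable family, alternating local minimization of $\lim_{\varepsilon\to0}(-2\varepsilon\mathcal L_K)$ over $\gamma$ and $\theta$ converges locally, at a linear rate of at most $1-1/G'$.*

Together, for $G>1$, the two propositions give

$$\inf_{q\ \text{causal, fitted at }0}\tau^*(q)=G.$$

### 3.4 Finite Models at Any Noise Level

The same principle holds without Gaussian densities or small noise. Consider a hidden Markov model with finitely many states and observations and with positive probabilities. Let these depend smoothly on $\theta=(\theta_1,\dots,\theta_T)$, where the block $\theta_t$ enters only the $t$-th transition.

Let $\mathcal I\succ0$ be the Fisher information of $x$ at $0$, and let $\mathcal I_s$ be that of $(x,z_s)$. Put $\mathcal V_s=\{v:v_1=\dots=v_s=0\}$ and

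$$G_{\rm info}=\max_{s\ge1}\ \max_{0\ne v\in\mathcal V_s}\frac{v^\top\mathcal I_sv}{v^\top\mathcal Iv},$$

with value 1 if there is no such $v$. Here *causal* means that $q_t$ is smooth in $\theta$ and depends only on $\theta_{1:t}$. The objective is the $K$-sample IWAE bound averaged over $x\sim p_0$. Stiffness is the largest eigenvalue of its negative Hessian at $0$ relative to $\mathcal I$.

**Proposition 3.** *Among causal proposals that equal $p_0(z\mid x)$ at $\theta=0$, the minimum stiffness is $1+(G_{\rm info}-1)/K$.*

With one particle, the best causal sharing is exactly as stiff as EM with a single missing state, chosen at the worst time and used to learn the later transitions. Reaching constant stiffness takes order $G_{\rm info}$ samples.

## 4 Results for Specific Dynamics

### 4.1 Non-Expanding and Chaotic Dynamics

Take $\upsilon(z)=z$, $\Sigma=I$ and $\Gamma=\kappa^{-2}I$, and put $a=\max_{t\ge2}\|A_t\|$.

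Call the orbit *$(\beta,\lambda)$-unstable at $s$*, where $\lambda>0$, if there are sequences $v_t=A_tv_{t-1}$ and $y_{t-1}=A_t^\top y_t$ such that

$$y_s^\top v_s=1,\qquad |v_t|\le\beta e^{-\lambda(s-t)}\ \ (t\le s),\qquad |y_t|\le\beta e^{-\lambda(t-s)}\ \ (t\ge s).$$

This is the usual situation for chaos. Suppose $\psi_0$ is a diffeomorphism preserving a compactly supported, non-atomic ergodic measure whose top Lyapunov exponent exceeds $\lambda$. By the theorem of Oseledets (1968), the condition holds for almost every choice of the point $\bar z_s$. The constant $\beta$ depends on that point but not on $T$ or $\kappa$.

**Proposition 4.** *In this setting, for every fixed $K$:*

*(a) Every unshared proposal fitted at $0$ has $\tau^*\ge1+\kappa^{-2}$, and one has $\tau^*\le1+(1+a)^2\kappa^{-2}$.*

*(b) If $a\le1$, the fitted SVO proposal with $\Lambda_t^{-1}=B_t+\kappa^2I$ has $\tau^*\le2$.*

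*(c) Suppose the orbit is $(\beta,\lambda)$-unstable at $s$ and $\min(s-1,T-s)\ge\lambda^{-1}\log(1/\kappa)$, with $\kappa<1$. Then every causal proposal fitted at $0$ has*

$$\tau^*\ \ge\ G\ \ge\ 1+\frac{(1-e^{-2\lambda})^2}{2\beta^4\kappa^2}.$$

Without expansion, SVO gains an unbounded factor as $\kappa\to0$ and is within a factor 2 of optimal. Under chaos, no causal proposal improves the worst case by more than a factor independent of $\kappa$.

### 4.2 Dimensionality Expansion

When the latent state has more coordinates than the observation, the product (3) can be improved without limit.

**Proposition 5.** *Suppose $d_x<d_z$ and $H_t\neq0$ for some $t\ge2$. For every fixed $K$ and every fixed choice of $\Lambda_1,\dots,\Lambda_T\succ0$, the fitted SVO proposal has $\tau^*=\infty$.*

The proposal (5) has $\tau^*\le G'<\infty$ on the same model. The stiff directions for (3) are close to changes of the hidden coordinates. The likelihood barely notices these, but a frozen encoder resists them.

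### 4.3 Expanding Circle Maps at Fixed Noise

The bounds above concern the worst direction. For the product proposal we can also treat every direction, with time-invariant parameters and fixed noise. Let $z_t\in\mathbb R$, $z_1\sim\mathcal N(\bar z_1,\sigma^2)$, and

$$z_t=\psi(z_{t-1})+\theta b(z_{t-1})+\sigma\xi_t,\qquad x_t=\upsilon(z_t)+r\nu_t,$$

with independent standard Gaussian $\xi_t,\nu_t$. We assume:

- $\psi$ is the lift of a $C^2$ circle map with $|\psi'|\ge a>1$;
- $\upsilon:\mathbb R\to\mathbb R^{d_x}$ is $C^2$ and 1-periodic, with $\upsilon'$ nowhere zero;
- $b\not\equiv0$ is continuous and 1-periodic.

Take $K=1$ and average the objective over $x\sim p_0$. We compare the unshared proposal $p_0(z\mid x)$ with the shared product

$$q_t\propto f_\theta(z_t\mid z_{t-1})\,p_0(x_{t:T}\mid z_t),$$

whose encoder factor is exact. Both give a tight bound at $\theta=0$. Let $\mathcal I_{\rm un}$ and $\mathcal I_{\rm sh}$ be the negative second derivatives of their objectives at $0$.

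**Proposition 6.** *There are $c,r_0>0$, depending only on $\psi$, $\upsilon$ and $a$, such that the following holds for all $0<r\le r_0$, all $0<\sigma\le\sqrt r$ and every $b$. With $\mu=1/a+c\sqrt r<1$,*

$$(1-\mu)^2\le\liminf_{T\to\infty}\frac{\mathcal I_{\rm sh}}{\mathcal I_{\rm un}}\le\limsup_{T\to\infty}\frac{\mathcal I_{\rm sh}}{\mathcal I_{\rm un}}\le(1+\mu)^2.$$

Both curvatures are compared with the same likelihood, so their ratio is also the ratio of stiffnesses. For the doubling map with accurate observations, sharing therefore gains at most a factor of about 4 in any direction, however small the process noise.

## 5 Conclusion

In the small-noise limit, the worst-case stiffness left by the best causal sharing equals the smoothing gain. For fully observed isotropic models, this makes sharing nearly ideal when the dynamics do not expand, and limits it to a constant gain under chaos. Going further requires evaluating the transition network ahead of the particle.

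Our results are local and concern the objective itself. They do not describe the biased gradients or gradient noise of practical training. It remains open how resampling affects stiffness when $K$ grows as the noise shrinks.

## Appendix

### A. Proof of Proposition 1

**Lemma 1.** *Let $\theta^\varepsilon\to\theta$. Then $-2\varepsilon\log p_{\theta^\varepsilon}(x)\to\ell(\theta)$. Let $U$ be a nonempty closed set of paths, and let $\alpha$ be the probability that all $K$ final trajectories lie in $U$. Then, for any proposal,*

$$-2\varepsilon\mathcal L_K(\theta^\varepsilon,q)\ge\alpha\min_UJ(\theta,\cdot)+(1-\alpha)\ell(\theta)-o(1).$$

*Proof.* Write $p_{\theta^\varepsilon}(x,z)=c_\varepsilon e^{-J^\varepsilon(z)/2\varepsilon}$, where $\varepsilon\log c_\varepsilon\to0$. The map from a path to its transition residuals is triangular and preserves volume. Hence $\int e^{-J^\varepsilon/2}dz$ is bounded and the sublevel sets of $J^\varepsilon$ are uniformly bounded. In particular $\min_UJ^\varepsilon\to\min_UJ(\theta,\cdot)$. For $\varepsilon<1$,

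$$p(x,U):=\int_Up_{\theta^\varepsilon}(x,z)\,dz\le c_\varepsilon\,e^{-(1-\varepsilon)\min_UJ^\varepsilon/2\varepsilon}\int e^{-J^\varepsilon/2}dz.$$

Taking $U$ to be the whole space gives one half of the first claim. Integrating over a small ball around a minimizer gives the other.

Let $\mathcal A$ be the event that defines $\alpha$. By (2), $\mathbb E[\hat Z1_{\mathcal A}]\le p(x,U)$ and $\mathbb E[\hat Z1_{\mathcal A^c}]\le p(x)$. Jensen's inequality on each event gives

$$\mathcal L_K\le\alpha\log p(x,U)+(1-\alpha)\log p(x)+\log2,$$

which proves the second claim. $\square$

**Lemma 2.** *Let $\theta^\varepsilon\to\theta$, let $J(\theta,\cdot)$ have a unique minimizer $z^*$, and let $q$ be fitted at $\theta^\varepsilon$. Draw particles from $q$ at $\theta^\varepsilon$, using any rule for selecting ancestors. Then $\max_{t,k}|z_t^k-z_t^*|\to0$ in probability.*

*Proof.* Fix $\zeta>0$ and let $U=\{z:\max_t|z_t-z^*_t|\ge\zeta\}$. Then $\min_UJ>\ell(\theta)$. Since $q$ is fitted, Lemma 1 forces $\alpha\to0$ for the scheme that defines $\mathcal L_K$.

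Let $\pi$ be the probability that a single path drawn from $q$ lies in $U$. Let $h_t(z_{1:t})$ be its conditional probability given the first $t$ states. This is a martingale with values in $[0,1]$. So if $h_{t-1}\ge h$, then $h_t\ge h/2$ with conditional probability at least $h/2$.

Suppose all trajectories satisfy $h_{t-1}\ge\pi2^{1-t}$. Whichever ancestors are selected, all $K$ extensions satisfy $h_t\ge\pi2^{-t}$ with probability at least $(\pi2^{-t})^K$. Since $h_T=1_U$, we obtain $\alpha\ge\prod_t(\pi2^{-t})^K$. Thus $\pi\to0$.

For any selection rule, let $\mu_t$ be the sum of the laws of the $K$ trajectories at time $t$. Each trajectory extends one of the previous ones, so $\mu_t\le K\mu_{t-1}\otimes q_t$. By induction, $\mu_t$ is at most $K^t$ times the law of a single path. The probability that some particle is at least $\zeta$ away from $z^*$ is therefore at most $TK^T\pi\to0$. $\square$

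**Quadratic expansion.** Put $b_1=0$ and $b_t=\partial_\theta\psi_0(\bar z_{t-1})\,\theta$ for $t\ge2$. With $u_0=0$, define

$$c_t(y',y;b)=|y-A_ty'-b_t|^2_{\Sigma^{-1}}+|H_ty|^2_{\Gamma^{-1}},\qquad C(u,b)=\sum_tc_t(u_{t-1},u_t;b).$$

Taylor's theorem gives

$$J(\theta,\bar z+u)=C(u,b)+O\big((|\theta|+|u|)^3\big).\tag{6}$$

The function $J(0,\cdot)$ is coercive, vanishes only at $\bar z$, and has a positive definite Hessian there. So for small $\theta$ the minimizer $z^*(\theta)$ is unique and smooth, and $\ell(\theta)=\min_uC(u,b)+O(|\theta|^3)$.

By the Gaussian form of the linearized model, when $b=0$ and $u_t=y$, the minimal cost of steps $1,\dots,t$ is $|y|^2_{F_t}$. The minimal cost of the later steps is $|y|^2_{B_t}$.

**The hard family.** Choose $s<T$ and $v$ with $B_sv=(G-1)F_sv$ and $|v|_{F_s}=1$. Let $\chi$ be smooth and compactly supported, equal to 1 near $\bar z_s$ and to 0 near the other orbit points. Set

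$$\psi_\theta=\psi_0-\theta\chi\,A_{s+1}v.$$

The minimum of $C$ given $u_s=y$ is then $|y|^2_{F_s}+|y-\theta v|^2_{B_s}$. This is smallest at $y=(1-1/G)\theta v$, so

$$\ell(\theta)=(1-1/G)\theta^2+O(|\theta|^3).$$

In particular, the family is identifiable. Define

$$\Phi(\theta'\mid\theta)=\min\{J(\theta',z):z_{1:s}=z^*_{1:s}(\theta)\}.$$

For small $\theta,\theta'$, the minimizer is within $O(|\theta|+|\theta'|)$ of $\bar z$. Hence (6) gives

$$\Phi(\theta'\mid\theta)=(1-1/G)^2\theta^2+(G-1)\big(\theta'-(1-1/G)\theta\big)^2+O\big((|\theta|+|\theta'|)^3\big).\tag{7}$$

**Causality fixes the past.** Let $q$ be causal and fitted at $\theta^\varepsilon\to\theta$, with $\theta$ small, and let $\theta'^\varepsilon\to\theta'$. Take $\zeta$ so small that the closed $\zeta$-balls around $z_t^*(\theta)$, for $t<s$, miss the support of $\chi$.

Until the time-$s$ particles have been drawn, the algorithm evaluates the network only at particles of earlier times. While these lie in the balls, runs at $\theta^\varepsilon$ and $\theta'^\varepsilon$ can be coupled to coincide. By Lemma 2, in the run at $\theta'^\varepsilon$ all final trajectories lie in

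$$U=\{z:\max_{t\le s}|z_t-z^*_t(\theta)|\le\zeta\}$$

with probability tending to one. Applying Lemma 1 and letting $\zeta\to0$ yields

$$\liminf_{\varepsilon\to0}\big(-2\varepsilon\mathcal L_K(\theta'^\varepsilon,q)\big)\ge\Phi(\theta'\mid\theta).\tag{8}$$

For (a), take $\theta=0$. Then $\ell_q(\theta')\ge(G-1)\theta'^2+O(|\theta'|^3)$, and dividing by $\ell(\theta')$ gives $\tau\ge G$.

For (b), take a sequence $\varepsilon\to0$ that realizes the liminf and along which all iterates converge. Let $\theta,\theta'$ be consecutive limits. The objective did not decrease and the proposal was fitted, so (8) gives $\Phi(\theta'\mid\theta)\le\ell(\theta)$. If $|\theta'|\le|\theta|$, then (7) implies

$$\big(\theta'-(1-1/G)\theta\big)^2\le\theta^2/G^2+O(|\theta|^3).$$

For small $\delta$, we conclude in all cases that $|\theta'|\ge(1-2/G-\eta)|\theta|$. Iterating proves (b). $\square$

### B. Proof of Proposition 2

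**1. The limiting objective.** Define the mean path $z(\theta,\gamma)$ by

$$z_t=(\Sigma^{-1}+P_t)^{-1}\big(\Sigma^{-1}\psi_\theta(z_{t-1})+\gamma_t+\Omega_tm_t\big).$$

Particles obey the same recursion with added noise $\sqrt\varepsilon\,(\Sigma^{-1}+P_t)^{-1/2}\xi_t^k$, where $\xi_t^k$ is standard Gaussian. Let $\xi^*=\max_{t,k}|\xi_t^k|$.

By the Lipschitz assumptions, every particle is within $O(\sqrt\varepsilon\,\xi^*)$ of the mean path, whichever ancestors are selected. So each $-2\varepsilon\log w_t^k$ differs from the $t$-th summand of $J(\theta,z(\theta,\gamma))$ by $o(1)(1+\xi^{*2})$. The factors of $\hat Z$ are averages of these weights, and hence

$$-2\varepsilon\mathcal L_K\to J(\theta,z(\theta,\gamma)).\tag{9}$$

The same argument applies to (3) and to the unshared proposal $\mathcal N(\bar z_t,\varepsilon I)$.

For each $\theta$, the map $\gamma\mapsto z(\theta,\gamma)$ is a triangular diffeomorphism. Choose $\gamma$ with $z(0,\gamma)=\bar z$, so that $q$ is fitted at $0$. The first-order changes $u_t$ of $z_t$ and $\dot m_t$ of $m_t$ in $\theta$ satisfy $\dot m_1=0$ and

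$$\dot m_t=(I-F_t^{-1}O_t)(A_t\dot m_{t-1}+b_t),\qquad u_t=\arg\min_w\big\{c_t(u_{t-1},w;b)+|w-\dot m_t|^2_{\Omega_t}\big\}.\tag{10}$$

By (6) and (9), it suffices to prove $C(u,b)\le G'\min C(\cdot,b)$.

**2. The quadratic inequality.** Let $W_t(y)$ be the minimal cost of steps $1,\dots,t$ among paths ending at $y$. The recursion for $\dot m_t$ is the Kalman filter, so $W_t(y)=\min W_t+|y-\dot m_t|^2_{F_t}$. Let $C_t$ be the cost of the first $t$ steps of $u$. We prove by induction that

$$C_t+\rho|u_t-y|^2_{B_t}\le G'W_t(y)\quad\text{for all }y.\tag{11}$$

Consider

$$\Psi(w,y)=C_{t-1}+c_t(u_{t-1},w;b)+\rho|w-y|^2_{B_t}-G'W_t(y).$$

Fix $y$, and let $y'$ be its predecessor on a path attaining $W_t(y)$. Put $h'=u_{t-1}-y'$, and choose $h$ with $c_t(h',h;0)+|h|^2_{B_t}=|h'|^2_{B_{t-1}}$. Since $1/G'+1/\rho=1$,

$$c_t(u_{t-1},y+h;b)\le G'c_t(y',y;b)+\rho\,c_t(h',h;0).$$

Therefore

$$\Psi(y+h,y)\le C_{t-1}+\rho|h'|^2_{B_{t-1}}-G'W_{t-1}(y')\le0$$

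by the induction hypothesis. For $t=1$ we have $y'=h'=h=0$, and all three terms vanish. Thus $\max_y\min_w\Psi\le0$.

The quadratic $\Psi$ is strictly convex in $w$. It is strictly concave in $y$, because $G'F_t-\rho B_t=\rho((G'-1)F_t-B_t)\succ0$ by (4). It has a saddle point, so $\min_w\max_y\Psi\le0$.

Maximizing over $y$ leaves $c_t(u_{t-1},w;b)+|w-\dot m_t|^2_{\Omega_t}$ plus a constant. By (10), the minimizer is $w=u_t$. This proves (11). Taking $t=T$ and minimizing over $y$ gives the required inequality.

**3. The rate.** For an identifiable family, the limit (9) has a positive definite Hessian in $(\theta,\gamma)$ at the optimum. Let $M$ be its $\theta\theta$ block. Its Schur complement is $\nabla^2\ell(0)$, because minimizing over $\gamma$ is the same as minimizing over paths.

By the implicit function theorem, one round of alternating minimization has Jacobian $I-M^{-1}\nabla^2\ell(0)$. Its eigenvalues lie in $[0,1-1/\tau]$, where $\tau=\lambda_{\max}(\nabla^2\ell(0)^{-1}M)\le G'$. $\square$

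### C. Proof of Proposition 3

Work in $L^2(p_0(x,z))$. For a direction $v$, let $Sv$ be the score of $p_\theta(x,z)$ at $0$. Let $Rv=Sv-\mathbb E[Sv\mid x]$ be the score of the posterior, and $Qv$ the score of the proposal.

The ratio $p_\theta(z\mid x)/q_\theta(z\mid x)$ has mean one under $q_\theta$ and equals $1+(R-Q)\theta+O(|\theta|^2)$. Expanding the logarithm of an average of $K$ independent copies shows that the expected gap is

$$\frac{\|(R-Q)\theta\|^2}{2K}+O(|\theta|^3).$$

The stiffness is therefore $1+\|R-Q\|^2/K$, where parameter space carries the norm $|\cdot|_{\mathcal I}$.

On functions centered given $x$, let $\Pi_s$ be conditional expectation given $(x,z_{1:s})$, with $\Pi_0=0$. The score of $q_t$ is $(\Pi_t-\Pi_{t-1})Q$. Causality thus implies $\Pi_sQv=0$ for all $v\in\mathcal V_s$ and all $s$. Conversely, any linear $Q$ with this property is the score of the causal proposal

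$$q_t\propto p_0(z_t\mid z_{1:t-1},x)\exp\{(\Pi_t-\Pi_{t-1})Q\theta\}.$$

The distance formula of Arveson (1975) states that the operator-norm distance from a block matrix to the block lower triangular matrices is the largest norm of a corner submatrix lying strictly above the diagonal. In our notation,

$$\min_{Q:\ \Pi_sQ|_{\mathcal V_s}=0\ \forall s}\|R-Q\|=\max_s\big\|\Pi_sR|_{\mathcal V_s}\big\|.$$

For $v\in\mathcal V_s$, the score $Sv$ is a function of $z_{s:T}$. The Markov property gives $\Pi_sRv=\mathbb E[Sv\mid x,z_s]-\mathbb E[Sv\mid x]$. Its squared norm is $v^\top(\mathcal I_s-\mathcal I)v$. Hence $\min\|R-Q\|^2=G_{\rm info}-1$. $\square$

### D. Proof of Proposition 4

Since the orbit points are distinct, sums of bump functions realize every sequence $b$ with $b_1=0$.

**(a)** An unshared proposal is the same at every $\theta$, and Lemma 2 holds for any selection rule. Its particles therefore concentrate on $\bar z$ at every $\theta$. Lemma 1 gives $\ell_q(\theta)\ge J(\theta,\bar z)=|b|^2+O(|\theta|^3)$. If only $b_T$ is nonzero, then $0<\min C\le\kappa^2|b|^2/(1+\kappa^2)$. This proves the lower bound.

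The proposal $\mathcal N(\bar z_t,\varepsilon I)$ has $\ell_q(\theta)=J(\theta,\bar z)$. For any $u$, put $e_t=u_t-A_tu_{t-1}-b_t$. Then

$$|b|^2\le\big(|e|+(1+a)|u|\big)^2\le\big(1+(1+a)^2\kappa^{-2}\big)\,C(u,b),$$

which proves the upper bound.

**(b)** In this part let $P_t=B_t+\kappa^2I$. The SVO mean path responds by $u_t=(I+P_t)^{-1}(A_tu_{t-1}+b_t)$.

Write the minimal cost after time $t$ as $V_t(y)=\min V_t+|y-n_t|^2_{B_t}$. The optimal step from $u_{t-1}$ exceeds $u_t$ by $(I+P_t)^{-1}B_tn_t$. Telescoping the Bellman equation gives

$$C(u,b)-\min C=\sum_tn_t^\top B_t^2(I+P_t)^{-1}n_t.$$

Dropping the transition cost from the same equation gives

$$\min V_{t-1}\ge\min_y\big(\kappa^2|y|^2+V_t(y)\big)=\min V_t+\kappa^2n_t^\top B_tP_t^{-1}n_t.$$

Summing, $\min C\ge\kappa^2\sum_tn_t^\top B_tP_t^{-1}n_t$.

The matrices $B_t\preceq P_t$ commute. The first sum is thus at most the second provided $P_t^2\preceq\kappa^2(I+P_t)$. This is equivalent to $\|P_t\|\le p_*$, where $p_*>0$ solves $p_*=\kappa^2+p_*/(1+p_*)$. It follows by backward induction from $a\le1$, $P_T=\kappa^2I$ and

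$$P_{t-1}=\kappa^2I+A_t^\top P_t(I+P_t)^{-1}A_t.$$

Hence $C(u,b)\le2\min C$.

**(c)** Using $v_1,\dots,v_s$ as a trial path,

$$|v_s|^2_{F_s}\le|v_1|^2+\kappa^2\sum_{t\le s}|v_t|^2\le\frac{2\beta^2\kappa^2}{1-e^{-2\lambda}}.$$

For any continuation with $u_s=v_s$ and residuals $e_t=u_t-A_tu_{t-1}$, we have $1=y_T^\top u_T-\sum_{t>s}y_t^\top e_t$. Apply Cauchy-Schwarz and minimize over continuations:

$$1\le\Big(\kappa^{-2}|y_T|^2+\sum_{t>s}|y_t|^2\Big)|v_s|^2_{B_s}\le\frac{\beta^2}{1-e^{-2\lambda}}\,|v_s|^2_{B_s}.$$

Now use $G\ge1+|v_s|^2_{B_s}/|v_s|^2_{F_s}$ and Proposition 1. $\square$

### E. Proof of Proposition 5

Take $t\ge2$ with $H_t\ne0$, and $0\ne n\in\ker H_t$. Let $b^\circ_t=n$, and let $b^\circ_{t+1}=-A_{t+1}n$ if $t<T$. All other entries of $b^\circ$ are zero. The path equal to $n$ at time $t$ and zero elsewhere has cost zero, so $\min C(\cdot,b^\circ)=0$.

The SVO response has $u_{t-1}=0$ and $u_t=(\Sigma^{-1}+\Lambda_t^{-1})^{-1}\Sigma^{-1}n\neq n$. Its cost is therefore positive.

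Let $b'$ be supported at time $t$ with $H_tb'_t\neq0$, so that $\min C(\cdot,b')>0$. The family realizing $b^\circ+\eta b'$ is identifiable for $\eta\ne0$, and its minimal cost is $\eta^2\min C(\cdot,b')$. The SVO cost stays bounded away from zero as $\eta\to0$. By (6) and (9), $\tau\to\infty$. $\square$

### F. Proof of Proposition 6

**1. Curvatures.** Up to a constant, the negative averaged objective is

$$D_{\rm KL}\big(p_0(x)q_\theta(z\mid x)\,\|\,p_\theta(x,z)\big).$$

The two laws coincide at $\theta=0$. The second derivative is thus $\|S-Q\|^2$ in $L^2(p_0)$, where $S$ and $Q$ are the scores of the model and the proposal.

To justify differentiating under the integral, fix $T$. As $\upsilon$ is bounded, $z\mapsto\log p_0(x_{t:T}\mid z_t=z)$ has oscillation $O(1+|x|)$. So for $|\theta|\le1$, the $\theta$-derivatives of both log densities are polynomially bounded in $(x,\xi)$, and $q_\theta/q_0\le e^{O(1+|x|+|\xi|)}$. These bounds are integrable under $p_0$.

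The unshared proposal has $Q=0$. For the shared one,

$$S=\frac1\sigma\sum_{t\ge2}b(z_{t-1})\xi_t,\qquad Q=\frac1\sigma\sum_{t\ge2}b(z_{t-1})\big(\xi_t-\mathbb E[\xi_t\mid z_{t-1},x]\big).$$

The terms of $S$ are orthogonal. So are the terms of $Q$, which are martingale differences given $x$. Hence

$$\sigma^2\|S\|^2=\sum_t\mathbb E\,b(z_{t-1})^2,\qquad \sigma^2\|Q\|^2=\sum_t\mathbb E\big[b(z_{t-1})^2e_t(z_{t-1})\big].$$

Here $e_t(z)\le1$ is the minimal mean squared error for estimating $\xi_t$ from $x$, given $z_{t-1}=z$.

**2. Future observations reveal the noise.** Put $\delta=\sqrt r$ and $N=\log(\delta/\sigma)/\log a$. We show that $e_t(z)\le\mu^2$ whenever $t\le T-N$. Implied constants depend only on $\psi$, $\upsilon$ and $a$.

Let $y_0=\psi(z)$, $y_j=\psi(y_{j-1})$ and $D_j=\prod_{i<j}\psi'(y_i)$. Let $m$ be the largest index with $\sigma|D_m|\le\delta$. Then $0\le m\le N$ and $\sigma|D_m|\ge\delta/\sup|\psi'|$.

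Define $X_j=(z_{t+j}-y_j)/(\sigma D_j)$. Then $X_0=\xi_t$, and Taylor's theorem gives, for $1\le j\le m$,

$$X_j=X_{j-1}+\xi_{t+j}/D_j+O\big(\delta a^{-(m-j)}X_{j-1}^2\big).$$

Let $\Xi=\sum_{j=0}^ma^{-j}|\xi_{t+j}|$, whose fourth moment is $O(1)$. There is a constant $c'>0$ such that, on the event $\{\Xi\le c'/\delta\}$, induction gives $|X_j|\le2\Xi$ for all $j\le m$. On that event,

$$X_m=\xi_t+\omega+O(\delta\Xi^2),\qquad \omega=\sum_{j=1}^m\xi_{t+j}/D_j.$$

The variable $\omega$ is centered, independent of $\xi_t$, and has variance at most $1/(a^2-1)$. Consider the statistic

$$Y=\frac{\upsilon'(y_m)^\top\big(x_{t+m}-\upsilon(y_m)\big)}{|\upsilon'(y_m)|^2\,\sigma D_m}.$$

On the event above, expanding $\upsilon$ and using $r=\delta^2$ gives

$$Y=\xi_t+\omega+O\big(\delta\Xi^2+\delta|\nu_{t+m}|\big).$$

Off the event, boundedness of $\upsilon$ bounds the error by $O(\delta^{-1}+\Xi+\delta|\nu_{t+m}|)$. There both $\delta^{-1}$ and $\Xi$ are $O(\delta\Xi^2)$, so the same estimate holds.

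The estimator $(1-a^{-2})Y$ therefore has root mean squared error at most

$$\Big(a^{-4}+\frac{(1-a^{-2})^2}{a^2-1}\Big)^{1/2}+O(\delta)=\frac1a+O(\sqrt r).$$

This fixes $c$. Choose $r_0$ so that $\mu<1$.

**3. Conclusion.** The transition density modulo 1 is bounded below, so $\mathbb E\,b(z_{t-1})^2$ is bounded below uniformly in $t$. The last $\lceil N\rceil$ terms of the sums are thus negligible as $T\to\infty$, and $\limsup_T\|Q\|/\|S\|\le\mu$. Since $\mathcal I_{\rm sh}/\mathcal I_{\rm un}=\|S-Q\|^2/\|S\|^2$, the triangle inequality gives both bounds. $\square$
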